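# The Price of Checking Alignment in LLM Selection for a Pipeline of Subtasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sequential Bandits algorithm of Atalar, Zhang and Joe-Wong picks the large language model (LLM) for each subtask of a pipeline by that subtask's score alone. Its $\tilde O(\sqrt T)$ regret rests on an alignment assumption: LLMs that score close to the best one also produce outputs close to its output. Without this assumption the regret can be linear. We ask what it costs to check alignment while serving queries. For Lipschitz pipelines with $D$-dimensional embeddings, we determine the optimal trade-off between regret on aligned pipelines and regret on all pipelines, up to factors polynomial in the problem parameters and $\log T$. The trade-off has a sharp threshold in the normalized alignment constant $\kappa$. If $\kappa\le1$, one algorithm has regret $\tilde O(\sqrt T)$ on aligned pipelines and the minimax regret $\tilde O(T^{1-1/D})$ on all others. For every $\kappa>1$ and $D\ge3$ this is impossible, already with two LLMs per subtask and $O(\log T)$ subtasks. Keeping $\tilde O(\sqrt T)$ regret there raises the best worst-case regret to $\tilde\Theta(T^{1-1/(2D-2)})$.

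**Keywords:** online LLM selection · contextual bandits · model selection.

## 1 Introduction

An agentic workflow passes a query through several LLMs, each working on the text produced by the previous one. Atalar, Zhang and Joe-Wong [3] model this as a pipeline of $K$ subtasks with unknown Lipschitz transitions between text embeddings. Their algorithm learns the reward of each (subtask, LLM) pair and never learns the transitions. It therefore avoids nonparametric learning in the embedding space.

However, the best-scoring summary need not lead to the best diagnosis, as the experiments in [3] also indicate. The proof of their regret theorem controls this effect by assuming that the distance between an LLM's output and the best LLM's output is at most $C_{\rm align}$ times the difference of their net rewards. A user without historical data cannot know whether this holds. **Can a selector profit from alignment when it holds, and lose nothing when it fails?**

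**Research Challenges.** Alignment compares two outputs on the same input, but each round reveals only one of them. Every check spends a query on an LLM that appears inferior. The rewards are noisy, and a harmful violation may be visible only after one particular sequence of upstream choices.

The main **contributions** are the following.

- We give an **algorithm**, Audited Sequential Bandits, which occasionally tests alignment and abandons it once the data refute it.
- We prove **matching upper and lower bounds** on its two regrets, for every pipeline depth, noise level and alignment constant (Theorems 1 and 2).
- We identify a **sharp threshold** (Corollary 1). For $\kappa\le1$ it suffices to sample among $KN$ single deviations, where $N$ is the number of LLMs per subtask. For every $\kappa>1$, the relevant number is that of all $N^K$ sequences.

Sec. 2 reviews earlier work and Sec. 3 sets up the problem. Sec. 4 gives the algorithm, Sec. 5 the results and Sec. 6 the conclusion. Proofs are in the Appendix.

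## 2 Related Work

**Pipelines and Lipschitz Control.** The model and the alignment inequality come from [3], which builds on NeuralUCB [14] and gives no guarantee when alignment fails. Yang, Ni and Wang [11] learn deterministic Lipschitz systems by nearest-neighbor optimism, and our planner adapts theirs. Their regret theorem has exponent $D/(D+1)$ for noiseless rewards, and their abstract announces $1-1/D$. We claim no novelty for the latter exponent in isolation. Their guarantee does not improve under alignment.

**Exploiting Structure That May Be Absent.** Zanette and Brunskill [12] and Zhang et al. [13] adapt to Markov decision processes whose actions do not affect the next state. Golowich and Moitra [5] trade the benefit of accurate $Q$-value advice against robustness in tabular problems. In an aligned pipeline, by contrast, the states are continuous and depend on the actions, and the two competing rates have different exponents.

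**The Cost of Model Selection.** General methods for combining bandit algorithms [2] need not preserve the rates of both components. Unavoidable trade-offs are known for finite-armed [7], continuum-armed [6, 8] and contextual [9] bandits. Our lower bounds share their idea of hiding a prize where a low-regret learner cannot afford to look. We also borrow testing followed by switching from [4], and strong optimism and clipping from [10]. To our knowledge, the threshold and the trade-off proved here are new.

## 3 Problem Formulation

**Bandit Formulation.** Let $K,N,D,T\ge2$. Embeddings lie in $\mathcal X=[0,1]^D$ with the Euclidean norm, and each subtask has arms (LLMs) $\mathcal A=\{0,\dots,N-1\}$. A *pipeline* consists of net rewards $n_i:\mathcal X\times\mathcal A\to[-1,1]$ and transitions $o_i:\mathcal X\times\mathcal A\to\mathcal X$ for $i\in[K]$. All are unknown and 1-Lipschitz in $x$. This is the non-expansive case of [3].

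In round $t$, an adversary who has seen the earlier rounds picks a query $x_{t,1}$. At stage $i$ the learner picks $a_{t,i}$. It observes $x_{t,i+1}=o_i(x_{t,i},a_{t,i})$, and it observes $n_i(x_{t,i},a_{t,i})$ plus conditionally $\sigma$-sub-Gaussian noise, where $\sigma\in[0,1]$.

**Reward Model.** The analysis in [3] linearizes its reward and cost networks. We work directly in the linear model
$$n_i(x,a)=\langle\theta_{i,a},\phi(x)\rangle,\qquad \|\phi(x)\|\le1,\quad\|\theta_{i,a}\|\le S,$$
where $\phi:\mathcal X\to\mathbb R^d$ is known.

**Alignment.** Let $V_{K+1}=0$, $Q_i(x,a)=n_i(x,a)+V_{i+1}(o_i(x,a))$ and $V_i=\max_aQ_i$. By induction, $V_{i+1}$ is $(K-i)$-Lipschitz.

A pipeline is **$\kappa$-aligned** if, for all $i$ and $x$, some arm $a^*$ maximizes both $n_i(x,\cdot)$ and $Q_i(x,\cdot)$ and satisfies
$$(K-i)\,\|o_i(x,a)-o_i(x,a^*)\|\le\kappa\,\big(n_i(x,a^*)-n_i(x,a)\big)\quad\text{for all }a.\tag{1}$$

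The proof of [3, Theorem 1] uses both properties. It takes the same arm for the two maximizers, and its inequality gives (1) with $\kappa=(K-1)C_{\rm align}$.

For $\kappa\le1$, an arm satisfying (1) and maximizing $n_i$ automatically maximizes $Q_i$. For $\kappa>1$ it need not. Take $K=N=2$, $n_1(x,a)=-a/\kappa$, $o_1(x,a)=ae_1$ and $n_2(x,a)=x^{(1)}$. Then (1) holds with $a^*=0$, but this arm loses $1-1/\kappa$ in every round.

**Problem Objective.** The regret of round $t$ against the dynamic pipeline oracle is
$$y_t=V_1(x_{t,1})-\sum_i n_i(x_{t,i},a_{t,i}).$$
For a given algorithm, $R^{\rm al}_T$ is the supremum of $\mathbb E\sum_ty_t$ over adversaries and $\kappa$-aligned pipelines. $R^{\rm all}_T$ is the same supremum over all pipelines. We seek the achievable pairs $(R^{\rm al}_T,R^{\rm all}_T)$.

Set $\kappa_0=\min\{\kappa-1,1\}$ if $\kappa>1$, and $\kappa_0=1$ otherwise. The symbols $\lesssim$ and $\gtrsim$ hide universal polynomials in $K,N,D,d,S,\kappa,1/\kappa_0$ and $\log T$. In particular, they hide nothing exponential in $K$ or $D$.

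## 4 Audited Sequential Bandits Algorithm

The algorithm takes an integer audit budget $m\in[1,T]$ and sets
$$\rho=16K^2\sqrt D\,m^{-1/D}.$$
All estimates are computed at the start of a round, and ties are broken by a fixed rule.

**Estimates.** For each pair $(i,a)$, run ridge regression with parameter $\lambda=T^{-2}$, giving an estimate $\hat\theta$ and a regularized design matrix $Z$. Put
$$\Gamma=d\log(1+T^3),\qquad\beta=\sigma\sqrt{\Gamma+2\log(KNT)}+S/T.$$
Let $[l_i(x,a),u_i(x,a)]$ be the intersection of $[-1,1]$ with all intervals $\langle\hat\theta,\phi(x)\rangle\pm\beta\|\phi(x)\|_{Z^{-1}}$ computed so far, and let $w_i=u_i-l_i$. If an intersection becomes empty, the algorithm plays arbitrarily from then on.

The algorithm also records the input–output pairs $(\tilde x,\tilde x')$ of each $(i,a)$. Let $r_i(x,a)$ be the distance from $x$ to the nearest recorded input, or $\sqrt D$ if there is none. A pipeline is *consistent* if it reproduces all records and its rewards lie in the intervals everywhere. The set of consistent pipelines shrinks over time.

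**Planner.** Put $\bar V_{K+1}=0$ and $\bar V_i=\max_a\bar Q_i$, where
$$\bar Q_i(x,a)=\inf_{x'\in\mathcal X}\big[u_i(x',a)+\|x-x'\|\big]+\min\Big\{K-i,\ \min_{(\tilde x,\tilde x')}\big[\bar V_{i+1}(\tilde x')+(K-i)\|x-\tilde x\|\big]\Big\}.$$
The inner minimum is over the records of $(i,a)$. Write $\bar\Delta_i=\bar V_i-\bar Q_i$. The planner plays an arm with $\bar\Delta_i=0$.

**Steps and Plans.** There are two kinds of steps.

- A *greedy step* proposes $g=\arg\max_au_i(x,a)$. It is accepted if $\bar\Delta_i(x,g)\le\rho+(1+\kappa)w_i(x,g)$.
- An *audit step* proposes a prescribed arm $a$. It is accepted if $\bar\Delta_i(x,a)\le2K\rho$.

Accepted arms are played. At the first rejection, the planner plays the current stage and all later ones.

For $\kappa\le1$, a *plan* is a pair $(j,a)\in[K]\times\mathcal A$. It prescribes greedy steps before stage $j$, an audit step with $a$ at stage $j$, and the planner afterwards. For $\kappa>1$, a plan is a sequence in $\mathcal A^K$, executed by $K$ audit steps.

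> **Algorithm 1: Audited Sequential Bandits**
>
> For $t=1,\dots,T$:
> 1. If no $\kappa$-aligned pipeline is consistent, raise a permanent *alarm*.
> 2. Observe the query. If the alarm is raised, use the planner.
> 3. Otherwise, with probability $m/(2T)$, execute a uniformly random plan (an *audit round*). With the remaining probability, take greedy steps (a *default round*).
> 4. Update the estimates and records.

**Differences from Sequential Bandits.** The greedy proposal is the selection rule of [3]. The acceptance test limits the cost of an audit to about $\rho$ once the estimates are accurate. A regret allowance of $m^{1-1/D}$ therefore pays for about $m$ audits.

## 5 Theoretical Results

We first bound the accumulated uncertainty (Lemma 1) and the planner's error (Lemma 2). We then bound the regret of one round (Lemma 3) and show that any further loss can be exposed by a single plan (Lemma 4). These lemmas yield Theorem 1, and Theorem 2 shows that it is tight.

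For a trajectory $(x_i,a_i)_{i\le K}$, define
$$U_j=\sum_{i\ge j}n_i(x_i,a_i),\qquad W=\sum_iw_i(x_i,a_i),\qquad E=(2+\kappa)W+2K\sum_ir_i(x_i,a_i).$$
We write $W_t$ and $E_t$ for the trajectory played in round $t$. All statements about individual rounds concern rounds that start with the true pipeline consistent. In other rounds we set $W_t=E_t=0$.

**Lemma 1 (Cumulative Uncertainty).** *With probability at least $1-1/T$, the true pipeline is always consistent. On every run, for every set $\mathcal T$ of rounds and every $\epsilon>0$,*
$$\sum_{t\in\mathcal T}\min\{\epsilon,W_t\}\lesssim\epsilon+(\sigma+1/T)\sqrt{|\mathcal T|}.\tag{2}$$
*Moreover,*
$$\sum_tW_t\lesssim1+\sigma\sqrt T,\qquad\sum_tE_t\lesssim T^{1-1/D},\qquad\sum_tE_t\mathbf 1\{E_t>\rho/2\}\lesssim\sigma\sqrt T+m^{1-1/D}.\tag{3}$$

**Lemma 2 (Optimism).** *Every consistent pipeline $(n',o')$ satisfies*
$$0\le\bar Q_i(x,a)-n'_i(x,a)-\bar V_{i+1}(o'_i(x,a))\le w_i(x,a)+2Kr_i(x,a).$$
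*In particular, $\bar Q_i\ge Q'_i$. Along every trajectory of the true pipeline,*
$$\sum_{i\ge j}\bar\Delta_i\le\bar V_j(x_j)-U_j\le\sum_{i\ge j}(\bar\Delta_i+w_i+2Kr_i).\tag{4}$$

**Lemma 3 (Single-Round Regret).**

*(a) A planner round has $y_t\le E_t$, and an audit round has $y_t\le2K^2\rho+E_t$. A default round has $\bar V_j(x_j)-U_j\le K\rho+E_t$ for all $j$, and hence $y_t\le K\rho+E_t$.*

*(b) A default round with a rejection has $E_t>\rho/2$.*

*(c) On a $\kappa$-aligned pipeline, a default round without a rejection has $y_t\le(1+\kappa)W_t$.*

**Lemma 4 (A Plan That Exposes the Loss).** *Consider a round $t$ before the alarm. Let $y^0_t$ and $E^0_t$ be the values that $y_t$ and $E_t$ would take in a default round, and let $z_t=(y_t^0-3KE_t^0)_+$. Then $z_t\le K\rho$. Moreover, some plan, determined by the true pipeline, the past and the query, has the following property: executing it either gives $z_t\le KW_t$ or leaves no $\kappa$-aligned pipeline consistent.*

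To state the theorems, let
$$M=\begin{cases}1,&\kappa\le1,\\N^K,&\kappa>1,\end{cases}\qquad\Psi(m)=T^{1-1/D}+T\min\Big\{m^{-1/D},\ \frac{M}{m^{1+1/D}}+\sigma\sqrt{\frac Mm}\Big\}.$$

**Theorem 1 (Achievable Regret).** *For every $\kappa\ge0$ and every integer $m\in[1,T]$, Algorithm 1 satisfies*
$$R_T^{\rm al}\lesssim\sigma\sqrt T+m^{1-1/D},\qquad R_T^{\rm all}\lesssim\Psi(m).$$

A two-armed bandit is an aligned pipeline with constant outputs, so the term $\sigma\sqrt T$ is unavoidable. The next theorem covers all budgets from this floor upward.

**Theorem 2 (Matching Lower Bound).** *Let $\phi(x)=(1,x^{(1)},x^{(2)})/\sqrt3$ and $S=3$, and let the noise be $\mathcal N(0,\sigma^2)$. There is a polynomial $A$ in $K,N,D,1/\kappa_0$ with the following properties. Every algorithm has $R_T^{\rm all}\ge T^{1-1/D}/A$. For every algorithm and every integer $m\in[1,T]$ with $m^{1-1/D}\ge\sigma\sqrt T$,*
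$$R_T^{\rm al}\le m^{1-1/D}/A\quad\Longrightarrow\quad R_T^{\rm all}\ge\Psi(m)/A.$$
*If the term $\sigma\sqrt{M/m}$ is deleted from $\Psi$, these bounds hold even for queries fixed in advance.*

**Corollary 1 (Sharp Threshold).** *Let $D\ge3$.*

*(a) If $\kappa\le1$, then at every depth $K$ one algorithm has both $R^{\rm al}_T\lesssim\sqrt T$ and $R^{\rm all}_T\lesssim T^{1-1/D}$.*

*(b) Fix $\kappa>1$ and $\gamma\in[1/2,1-1/D)$. In the setting of Theorem 2, let $N=2$ and $K=2+\lceil\log_2T\rceil$. Among algorithms with $R^{\rm al}_T=\tilde O(T^\gamma)$, the best worst-case regret is*
$$R^{\rm all}_T=\tilde\Theta\big(T^{1-\gamma/(D-1)}\big).$$

Consider a learner that keeps square-root regret on aligned pipelines. Up to logarithms, it needs $\varepsilon^{-D}$ queries to guarantee average loss $\varepsilon$ on all pipelines of this depth when $\kappa\le1$, and $\varepsilon^{-(2D-2)}$ queries when $\kappa>1$. The same threshold holds for the single constant of [3], at $(K-1)C_{\rm align}=1$, as shown at the end of the Appendix.

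## 6 Conclusion

We determined the regret cost of checking the assumption behind stagewise LLM selection. For $\kappa\le1$, the check costs nothing in the regret exponents. For $\kappa>1$, the cost is governed by $N^K$. This is a constant when the depth is fixed, but it changes the exponents once the depth is logarithmic in $T$.

The results are statistical: we do not claim that the planner or the consistency test is computationally efficient. Two questions remain open. The first is the trade-off for randomly sampled LLM outputs. The second is whether the noise term of $\Psi$ is necessary when the queries are fixed in advance.

## 7 Appendix

### 7.1 Proofs of the Upper Bound

**Proof (Lemma 1).** We use two results of [1, Theorem 2 and Lemma 11] for each pair $(i,a)$.

- With probability at least $1-\delta$, at all times, $\|\hat\theta-\theta\|_Z\le\sigma\sqrt{\log\det(Z/\lambda)+2\log(1/\delta)}+\sqrt\lambda S$.
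- The sum of $\min\{1,\|\phi(x)\|^2_{Z^{-1}}\}$ over the calls of the pair is at most twice the final value of $\log\det(Z/\lambda)$.

Here $\log\det(Z/\lambda)\le\Gamma$. The first result with $\delta=1/(KNT)$ and a union bound give consistency.

By the second result, at most $2KN\Gamma$ calls in total have $\|\phi\|_{Z^{-1}}>1$. For the other calls, use $w\le2\beta\|\phi\|_{Z^{-1}}$ and Cauchy–Schwarz at each stage. The left side of (2) is then at most
$$2KN\Gamma\epsilon+2\beta K\sqrt{2N\Gamma|\mathcal T|}.$$
This proves (2). Taking $\epsilon=2K$ gives the first bound in (3).

Now fix $(i,a)$, and let $\varrho_k$ be the $k$th largest value of $r_i$ over its calls. The $k$ inputs with the largest values are pairwise at least $\varrho_k$ apart. For $k\ge2$, divide $\mathcal X$ into $(\lceil k^{1/D}\rceil-1)^D<k$ equal cubes. Two of these inputs share a cube, so
$$\varrho_k\le2\sqrt D\,k^{-1/D}.$$
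This also holds for $k=1$. Hence the $k$ largest values sum to at most $4\sqrt D\,k^{1-1/D}$, which gives the second bound in (3).

Fewer than $m$ of these values exceed $\rho/(8K^2)=2\sqrt D\,m^{-1/D}$. The third bound follows from
$$E\mathbf 1\{E>\rho/2\}\le2(E-\rho/4)_+\le2(2+\kappa)W+4K\sum_i\big(r_i-\rho/(8K^2)\big)_+.\qquad\square$$

**Proof (Lemma 2).** By backward induction, $\bar V_{i+1}$ is $(K-i)$-Lipschitz and at most $K-i$. The first summand of $\bar Q_i(x,a)$ lies between $n'_i(x,a)$ and $u_i(x,a)$. Every record satisfies $\|\tilde x'-o'_i(x,a)\|\le\|\tilde x-x\|$, so the second summand is at least $\bar V_{i+1}(o'_i(x,a))$. This proves the lower bound, and induction gives $\bar Q_i\ge Q'_i$.

Using the nearest record, the second summand is at most $\bar V_{i+1}(o'_i(x,a))+2(K-i)r_i(x,a)$. This remains true without records, because then $r_i\ge1$ and $\bar V_{i+1}\ge V'_{i+1}\ge-(K-i)$. This proves the upper bound. Summing both bounds along a trajectory gives (4). $\square$

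The next proofs use two further facts. Let $(n',o')$ be consistent. Comparing with the nearest record, or using the diameter of $\mathcal X$, gives $\|o_i'(x,a)-o_i(x,a)\|\le2r_i(x,a)$. Therefore
$$\big|Q'_i(x,a)-n_i(x,a)-V'_{i+1}(o_i(x,a))\big|\le w_i(x,a)+2Kr_i(x,a).\tag{5}$$
Suppose $(n',o')$ is also $\kappa$-aligned, and let $g$ be the greedy proposal at $x$. Then $n'_i(x,a^*)\le u_i(x,a^*)\le u_i(x,g)$. By (1) and the Lipschitz bound on $V'_{i+1}$,
$$V'_i(x)-Q'_i(x,g)\le(1+\kappa)\big(n_i'(x,a^*)-n_i'(x,g)\big)\le(1+\kappa)w_i(x,g).\tag{6}$$

**Proof (Lemma 3).** Part (a) follows by inserting the acceptance conditions into (4) and using $V_1\le\bar V_1$. Part (c) follows from (6) and the identity $y_t=\sum_i\big(V_i(x_i)-Q_i(x_i,a_i)\big)$.

For (b), no alarm has been raised, so some $\kappa$-aligned $(n',o')$ is consistent. If $g$ is rejected at stage $j$, then (6) and optimism give
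$$V'_j(x_j)\le\bar Q_j(x_j,g)+(1+\kappa)w_j(x_j,g)<\bar V_j(x_j)-\rho.$$
The planner plays from stage $j$, so $\bar V_j(x_j)\le U_j+E_t$ by (4). Summing (5) along the played trajectory, with $V_i'\ge Q_i'$, gives $V'_j(x_j)\ge U_j-E_t$. Thus $\rho<2E_t$. $\square$

**Proof (Lemma 4).** Lemma 3(a) gives $y_t^0\le K\rho+E_t^0$. Hence $z_t\le K\rho$, and $z_t=0$ if $E_t^0>\rho/2$. In that case any plan works.

Assume $E_t^0\le\rho/2$. By Lemma 3(b), the default trajectory $(x_i,g_i)$ has no rejection. By Lemma 3(a) and $V_j(x_j)\ge U_j$,
$$\bar V_j(x_j)-V_j(x_j)\le2K\rho\quad\text{for all }j.\tag{7}$$
In each case below we specify a plan, and suppose that some $\kappa$-aligned $(n',o')$ remains consistent after it is executed. That pipeline was also consistent at the start of the round, so (5) and (6) apply. All estimates refer to the start of the round.

*Case $\kappa>1$.* Take the oracle's sequence of arms. By the left inequality in (4) and by (7), its values $\bar\Delta_i$ sum to at most $2K\rho$, so every step is accepted. The pipeline $(n',o')$ reproduces the resulting outputs, and hence
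$$V'_1(x_1)\ge V_1(x_1)-W_t.$$
Summing (5) and (6) along the default trajectory gives
$$V'_1(x_1)\le\sum_in_i(x_i,g_i)+E_t^0.$$
Thus $y_t^0\le E_t^0+W_t$, and so $z_t\le W_t$.

*Case $\kappa\le1$.* Choose $j$ with $V_j(x_j)-Q_j(x_j,g_j)\ge y_t^0/K$, and let $a$ maximize $Q_j(x_j,\cdot)$. The plan $(j,a)$ reaches $x_j$. Its audit step is accepted by (7), because $\bar Q_j(x_j,a)\ge V_j(x_j)$.

We now drop $j$ and $x_j$ from the arguments and subscripts. Apply (1) for $(n',o')$ to both $a$ and $g$. Since $\kappa\le1$ and $n'(a^*)\le u(g)$,
$$(K-j)\|o'(a)-o'(g)\|\le u(g)-l(a)+w(g).$$
The audit ensures $o'(a)=o(a)$, and we have $\|o'(g)-o(g)\|\le2r(g)$. Therefore
$$\begin{aligned}y_t^0/K&\le n(a)-n(g)+(K-j)\|o(a)-o(g)\|\\&\le\big(n(a)-l(a)\big)+\big(u(g)-n(g)\big)+w(g)+2Kr(g)\\&\le w(a)+2w(g)+2Kr(g)\ \le\ W_t+E_t^0.\end{aligned}$$
Thus $z_t\le KW_t$. $\square$

**Proof (Theorem 1).** Rounds that start with the true pipeline inconsistent contribute at most $2K$ to the expected regret. We set all per-round quantities to zero in those rounds.

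*Aligned pipelines.* The alarm is not raised while the true pipeline is consistent. Lemma 3 gives
$$y_t\le(1+\kappa)W_t+(2K^2+1)\rho\,\mathbf 1\{\text{audit}\}+(2K+1)E_t\mathbf 1\{E_t>\rho/2\}.$$
There are at most $m/2$ audits in expectation, and $m\rho\lesssim m^{1-1/D}$. The bound on $R^{\rm al}_T$ follows from (3).

*All pipelines.* Lemma 3(a) and (3) give
$$R_T^{\rm all}\lesssim T^{1-1/D}+Tm^{-1/D}.$$
This suffices if $M>m$, so assume $M\le m$. Set $E_t^0=z_t=0$ after the alarm. Then
$$y_t\le E_t+2K^2\rho\,\mathbf 1\{\text{audit}\}+3KE_t^0+z_t.$$
Before the alarm, a round is a default round with conditional probability at least $1/2$. Hence $\mathbb EE_t^0\le2\,\mathbb EE_t$, and the first three terms contribute $\lesssim T^{1-1/D}$ in total.

For the last term, let the algorithm draw its coin and plan in every round, even when it does not use them. Let $I_t$ indicate that the coin calls for an audit and the plan is the one from Lemma 4, or a fixed plan if $z_t=0$. Given the past and the query, $z_t$ is determined and $I_t$ has mean
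$$\pi=\frac m{2T\cdot\#\text{plans}}\ge\frac m{2TKNM}.$$
Among the rounds with $I_tz_t>0$, at most one eliminates the last consistent aligned pipeline. All the others have $z_t\le K\min\{\rho,W_t\}$. By (2),
$$\sum_tI_tz_t\lesssim\rho+(\sigma+1/T)\Big(\sum_tI_t\Big)^{1/2}.$$
Take expectations, apply Jensen's inequality and divide by $\pi$:
$$\mathbb E\sum_tz_t\lesssim\frac\rho\pi+(\sigma+1/T)\sqrt{\frac T\pi}\lesssim\frac{TM}{m^{1+1/D}}+\sigma T\sqrt{\frac Mm}+1.$$
The smaller of the two bounds on $R_T^{\rm all}$ is $\lesssim\Psi(m)$. $\square$

### 7.2 Proofs of the Lower Bound and the Threshold

All hard instances come from one family. Let $s=\kappa_0/(8K)$ and $c=1-s$, so that $c^K\ge1-\kappa_0/8\ge7/8$. Define $\mu_{K-1}=c^2$ and $\mu_i=c(1+\mu_{i+1})$. Then
$$(K-i)c^K\le\mu_i\le K-i.$$
A member of the family is specified by the following data.

- For $i\le K-2$: numbers $b_{i,a}\in[0,1/K]$ with $b_{i,0}=0$, and $s$-Lipschitz maps $v_{i,a}:\mathcal X\to\mathbb R^D$ with $v^{(1)}_{i,a}\le b_{i,a}$ and $\|v_{i,a}\|\le(1+s)b_{i,a}$. If $\kappa\le1$, all of these are zero.
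- 1-Lipschitz functions $\psi_a:\mathcal X\to[0,1]$, fees $f_a\in[0,1]$ with $f_0=0$, and a number $\vartheta\in[0,1]$.

Unspecified data are zero. With $\Pi$ the projection onto $\mathcal X$, the pipeline is as follows.

| Stage | Transition | Net reward |
|---|---|---|
| $i\le K-2$ | $c\,\Pi(x+v_{i,a}(x))$ | $x^{(1)}-\mu_ib_{i,a}$ |
| $K-1$ | $(cx^{(1)},s\psi_a(x),0,\dots,0)$ | $x^{(1)}-f_a$ |
| $K$ | $0$ | $cx^{(1)}+\vartheta sx^{(2)}$ |

All maps are 1-Lipschitz, because $c(1+s)\le1$ and $c^2+s^2\le1$. The rewards lie in $[-1,1]$ and have parameters of norm at most $\sqrt6$.

Let $\xi_i$ be the first coordinate of $\Pi(x_i+v_{i,a_i}(x_i))-x_i$, so that $\xi_i\le b_{i,a_i}$. Backward induction gives, for $j\le K-1$,
$$U_j=(1+\mu_j)x_j^{(1)}-\sum_{i=j}^{K-2}\mu_i(b_{i,a_i}-\xi_i)-f_{a_{K-1}}+\vartheta s^2\psi_{a_{K-1}}(x_{K-1}).\tag{8}$$

**Lemma 5 (Aligned Members).** *If all $\psi_a$ coincide and $\vartheta\psi_0\equiv0$, the pipeline is $\kappa$-aligned.*

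**Proof.** Arm 0 maximizes every $n_i$, and by (8) it maximizes every $Q_i$. Inequality (1) is trivial at stages whose output does not depend on the arm. At any other stage, $\kappa>1$ and $i\le K-2$. Since $1+s\le(1+\kappa_0)(1-\kappa_0/8)\le\kappa c^K$,
$$(K-i)\|o_i(x,a)-o_i(x,0)\|\le(K-i)(1+s)b_{i,a}\le\kappa\mu_ib_{i,a}.\qquad\square$$

**Proof (Theorem 2).** The *tent of height $\epsilon$ on a set $P$* is the 1-Lipschitz function $(\epsilon-\operatorname{dist}(\cdot,P))_+$. We prove three bounds.

*Step 1: $R^{\rm all}_T\gtrsim T^{1-1/D}$.*

Present $T$ grid points that are pairwise at least $\varrho=T^{-1/D}$ apart, once each. Their images at stage $K-1$ are scaled by $c^{K-2}$, so they are at least $\varrho/2$ apart. Assign each image to arm 0 or arm 1 by an independent fair coin. Let $\psi_a$ be the tent of height $\varrho/2$ on the images assigned to $a$, and let $\vartheta=1$.

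The learner's arm at stage $K-1$ is independent of the current coin. By (8), each round has expected regret at least $s^2\varrho/4$.

*Step 2: if $R_T^{\rm al}\le m^{1-1/D}/A$, then $R^{\rm all}_T\gtrsim Tm^{-1/D}\min\{1,M/m\}$.*

Let $\ell$ be the largest integer with $N^\ell\le m$. Let $h=\min\{\ell,K-2\}$ if $\kappa>1$, and $h=0$ otherwise. Put
$$\zeta=\frac1{KDN^{\lceil\ell/D\rceil}}\ge\frac{m^{-1/D}}{KDN},\qquad e'_1=e_1,\qquad e'_\nu=e_1+se_\nu\quad(\nu\ge2).$$
For $j\in[\ell]$, write $j=D\tau+\nu$ with $\tau\ge0$ and $\nu\in[D]$, and set $p_j=\zeta N^\tau e'_\nu$.

The points $\sum_ja_jp_j$, for $(a_j)\in\mathcal A^\ell$, have the form $\zeta\sum_\nu k_\nu e'_\nu$. The integer vectors $k$ are distinct and satisfy $0\le k_\nu<N^{\lceil\ell/D\rceil}$. These points therefore lie in $[0,1/K]^D$ and are pairwise at least $s\zeta$ apart.

For $i\le h$, take $v_{i,a}=c^{i-1}a\,p_i$ and $b_{i,a}=v_{i,a}^{(1)}$. The queries cycle through the $N^{\ell-h}$ points $\sum_{j>h}a_jp_j$. The first $h$ arms supply the remaining digits, so
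$$x_{K-1}=c^{K-2}\sum_{j\le\ell}a_jp_j.$$
Call these $N^\ell$ points *leaves*. They are at least $s\zeta/2$ apart. No projection is active, so the sum in (8) vanishes.

Set $\vartheta=1$, and set $f_a=\eta:=s^3\zeta/4$ for $a\ne0$. A round *probes* its leaf if it plays a nonzero arm at stage $K-1$.

With all $\psi_a=0$, the pipeline is aligned and each probe costs $\eta$. Since $\eta N^\ell\gtrsim m^{1-1/D}$, a suitable $A$ ensures $R_T^{\rm al}\le\eta N^\ell/2$. Some leaf is then probed with probability at most $1/2$.

Now let $\psi_a$, for $a\ne0$, be the tent of height $s\zeta/2$ on that leaf. The two pipelines give identical observations until this leaf is probed. So with probability at least $1/2$ it is never probed in the new pipeline. On that event, every round with the leaf's query loses at least $s^3\zeta/2-\eta=\eta$. There are at least $TN^{h-\ell}/2$ such rounds, and $N^{h-\ell}\ge\min\{1,M/(N^2m)\}$. This proves Step 2.

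*Step 3: if $R_T^{\rm al}\le m^{1-1/D}/A$, then $R^{\rm all}_T\gtrsim T\min\{m^{-1/D},\sigma\sqrt{M/m}\}$.*

The assumption $m^{1-1/D}\ge\sigma\sqrt T$ gives
$$\sigma T/\sqrt m\le\sqrt T\,m^{1/2-1/D}\le T^{1-1/D}.\tag{9}$$
So Step 1 suffices if $\kappa\le1$ or $K\le3$, since then $M\le N^3$. It also suffices if $m>T/2$ or $\sigma=0$. Assume none of these holds, and put $h=K-2\ge2$.

*Construction.* Choose $m$ queries in $[1/4,3/4]^D$, pairwise at least $\varrho=m^{-1/D}/2$ apart, and let $\delta=s\varrho/4$. Give each query $q$ an independent uniform code $\omega(q)\in\mathcal A^h\setminus\{0\}$.

For $i\le h$ and $a\ne0$, define $\chi_{i,a}$ on the ball of radius $\varrho/4$ around $q$ to be $+1$ if $\omega_i(q)=a$, and $-1$ otherwise. The balls are at least $\varrho/2$ apart, so $\chi_{i,a}$ extends to a $(4/\varrho)$-Lipschitz map $\mathbb R^D\to[-1,1]$. Set
$$v_{i,a}(x)=c^{i-1}\delta\,\chi_{i,a}(c^{1-i}x)\,e_1,\qquad b_{i,a}=c^{i-1}\delta.$$
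These maps are $s$-Lipschitz.

The rescaled state $c^{1-i}x_i$ stays in the query's ball, since $h\delta\le\varrho/4$. Arm 0 leaves it unchanged. A correct nonzero arm moves it by $\delta e_1$ and costs nothing in (8). A wrong nonzero arm moves it by $-\delta e_1$ and costs $2\mu_ic^{i-1}\delta\ge\delta$.

Let $|\omega|$ be the number of nonzero letters of $\omega$. The final rescaled state equals $q+\delta|\omega(q)|e_1$ exactly when the first $h$ arms spell $\omega(q)$. Call such a round a *success*. Let every $\psi_a$ be the tent of height $\delta/2$ on the points $c^h(q+\delta|\omega(q)|e_1)$. Its value is $\delta/2$ in a success and $0$ in every other round.

The *null* pipeline has $\vartheta=0$ and is aligned by Lemma 5. The *alternative* has $\vartheta$ chosen so that
$$\epsilon:=\frac{\vartheta s^2\delta}2=\min\Big\{\frac{s^2\delta}2,\ \frac\sigma4\sqrt{\frac{N^h}m}\Big\}.$$
Their observations differ only in the mean of the last reward of a success, which changes by $\epsilon$.

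*Adversary.* Call a round an *attempt* if it uses a nonzero arm in the first $h$ stages. The adversary repeats each query until an attempt occurs, and then moves to the next query. We stop the history after $m$ attempts or $T$ rounds, whichever comes first. Later queries are arbitrary. Let $J\le m$ be the number of attempts in the stopped history.

Earlier rounds reveal nothing about the current query's code, so it is conditionally uniform at the start of each round. Fix the past, the learner's randomness and the current round's noise. Let $a^\circ\in\mathcal A^h$ be the word that the learner would play if every nonzero arm were answered by a move of $+\delta e_1$. This word is independent of the code.

The round is an attempt exactly when $a^\circ\ne0$, and a success exactly when $a^\circ=\omega(q)$. Its first nonzero arm is the first nonzero letter of $a^\circ$. Hence an attempt succeeds with probability $1/(N^h-1)$. Its first nonzero arm is wrong with probability $1-N^{h-1}/(N^h-1)\ge1/3$.

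*Change of measure.* Averaging over the codes under the null gives $R_T^{\rm al}\ge\delta\,\mathbb E_0J/3$. A suitable $A$ ensures $R_T^{\rm al}\le\delta m/24$, and hence $\mathbb P_0(J=m)\le1/8$.

The stopped history contains at most $2m/N^h$ successes in expectation. By the chain rule, the Kullback–Leibler divergence between the null and alternative laws of the codes and the stopped history is at most
$$\frac{2m}{N^h}\cdot\frac{\epsilon^2}{2\sigma^2}\le\frac1{16}.$$
Pinsker's inequality gives $\mathbb P_1(J<m)\ge1/2$ under the alternative. On this event at least $T/2$ rounds are not attempts, and each loses $\epsilon$ by (8). Thus $R_T^{\rm all}\ge\epsilon T/4$, which proves Step 3.

For nonnegative numbers, $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$. The three steps therefore give $R_T^{\rm all}\gtrsim\Psi(m)$. Only Step 3 uses adaptive queries. $\square$

**Proof (Corollary 1).** For (a), take $m=\lceil T^{D/(2D-2)}\rceil$ in Theorem 1, so that $\sqrt T\le m^{1-1/D}\le2\sqrt T$. The computation in (9), with $1$ in place of $\sigma$, gives
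$$Tm^{-1-1/D}\le T/\sqrt m\le T^{1-1/D}.$$
Since $M=1$, we get $\Psi(m)\le3T^{1-1/D}$.

For (b), $M\ge T\ge m$, so $\Psi(m)$ is within a factor two of $Tm^{-1/D}$. All hidden polynomials are polylogarithmic in $T$. Apply Theorem 1 with $m=\lceil T^{\gamma D/(D-1)}\rceil$, and Theorem 2 with this value enlarged by a suitable polylogarithmic factor. $\square$

**The Single-Constant Assumption.** Suppose alignment is defined as in [3], with one constant $C_{\rm align}=\kappa/(K-1)$ for all stages. This class is contained in the $\kappa$-aligned class, so the upper bounds still apply.

For $\kappa>1$, run Step 2 with $\kappa'=(1+\kappa)/2$. The outputs of its aligned pipeline depend on the arm only at stages $i\le\log_2T$. If $K$ is a sufficiently large multiple of $\log T$, depending on $\kappa$, then $\kappa'/(K-i)\le\kappa/(K-1)$ at these stages. That pipeline then satisfies the single-constant assumption, so Corollary 1(b) holds for this class at that depth.
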